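# On a Series Test for Uniform Convergence of the Modified Likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

Marron and Taylor (1984) proved that the cross-validated log likelihood of a kernel density estimator approaches $\int\log(f*K_\lambda)\,dF$ uniformly over $n^{-1/2+\beta}\le\lambda\le n^{-\beta}$, for densities bounded away from zero on a compact supporting interval. Here $f$ is a density on $\mathbb R^d$, with no smoothness, lower bound or tail behavior prescribed, and the range is $\lambda\ge\lambda_n$ for any nonincreasing sequence $\lambda_n$. For the usual compactly supported kernels, and $\int f\log(1+f)<\infty$, almost sure uniform convergence holds if and only if an explicit series converges. A companion condition is necessary and sufficient for convergence in probability. The integrability assumption is not needed for the uniform kernel, and cannot be dropped for the triangular kernel. Both conditions remain sufficient for every kernel allowed by Marron and Taylor, and they also give the equivalence of cross-validation and the jackknife. The main tool is a series test for the largest nearest neighbor distance which holds for every distribution.

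## 1. Introduction

Suppose $X_1,X_2,\dots$ are independent, with distribution $F$ and density $f$ on $\mathbb R^d$, and write $\mathbf X=\{X_1,\dots,X_n\}$. A kernel $K$ and a bandwidth $\lambda$ give the estimator

$$f_\lambda(x,\mathbf X)=n^{-1}\sum_{i=1}^nK_\lambda(x-X_i),\qquad K_\lambda(x)=\lambda^{-d}K(x/\lambda).$$

Let $\mathbf X_{(i)}$ be the sample of size $n-1$ that omits $X_i$. The modified, or cross-validated, likelihood and its population counterpart are

$$\hat R^{CV}(\lambda)=n^{-1}\sum_{i=1}^n\log f_\lambda(X_i,\mathbf X_{(i)}),\qquad R(\lambda)=\int\log(f*K_\lambda)\,dF .$$

Wong (1983) compared these for fixed $\lambda$, and related $\hat R^{CV}$ to a jackknife criterion. Marron and Taylor (1984) pointed out that bandwidth selection calls for a comparison which is uniform in $\lambda$ and lets $\lambda$ shrink. They showed that such a comparison can fail. They also proved that it holds almost surely over $n^{-1/2+\beta}\le\lambda\le n^{-\beta}$ when $d=1$, $K$ is Hölder continuous and positive at the origin, and $f$ is bounded away from zero on a compact supporting interval.

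This paper asks for which positive nonincreasing sequences $\lambda_n$

$$\mathcal E_n=\sup_{\lambda\ge\lambda_n}\big|\hat R^{CV}(\lambda)-R(\lambda)\big|\to0. \tag{1.1}$$

An absolute difference is counted as $+\infty$ unless both of its terms are finite.

The related literature is of two kinds. First, there are sufficient conditions for uniform approximations. For densities bounded above and below, the inequalities of Einmahl and Mason (2005) extend the argument of Marron and Taylor to ranges with $n\lambda_n/\log n\to\infty$. Bouzebda and Elhattab (2011) treat a thresholded entropy estimator for bounded densities in a similar way. Hall (1987) gives finer expansions under specific assumptions on the tails of $f$ and $K$.

Second, there are results on consistency of the estimator whose bandwidth maximizes $\hat R^{CV}$; see Schuster and Gregory (1981) and Chow, Geman and Wu (1983). Closest in spirit to the present work is Broniatowski, Deheuvels and Devroye (1989). They show, on the line and under regularity conditions, that strong $L_1$ consistency is equivalent to strong stability of the sample extremes. None of these results characterizes the sequences for which (1.1) holds.

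To state the characterization, fix any norm on $\mathbb R^d$, let $B(x,r)$ denote its open balls, and put

$$p_n(x)=F(B(x,\lambda_n)).$$

The two conditions are

$$\sum_{n=1}^\infty\int(1+np_n)\,e^{-np_n}\,dF<\infty, \tag{S}$$

$$\theta_n:=n\int e^{-np_n}\,dF\to0. \tag{W}$$

Section 2 shows that, for kernels vanishing outside the unit ball, (S) is necessary for (1.1) to hold almost surely and (W) is necessary for it to hold in probability. Section 3 shows that the same conditions are sufficient for Hölder or radially nonincreasing kernels which are positive inside the unit ball and decay at most like a power at its edge. If the kernel does decay there, $\int f\log(1+f)<\infty$ is also assumed. Proofs are in the appendix.

## 2. Counterexamples

Call $X_i$, $i\le n$, *isolated at time $n$* if no other observation among the first $n$ lies in $B(X_i,\lambda_n)$. Let $N_n$ be the number of isolated observations. If

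$$K(z)=0\quad\text{for }\|z\|>1, \tag{2.1}$$

then, almost surely, $N_n>0$ forces $\hat R^{CV}(\lambda_n)=-\infty$. This mechanism goes back to Schuster and Gregory (1981). The following result determines exactly when it operates.

**Proposition 1.** *Let $F$ be any Borel probability measure on $\mathbb R^d$, and let $\lambda_n$ be positive and nonincreasing. Then $P(N_n>0\text{ infinitely often})$ equals $0$ if (S) holds and $1$ if it fails. Also, $P(N_n>0)\to0$ if and only if (W) holds.*

In particular (S) implies (W).

The event $N_n>0$ says that the largest nearest neighbor distance is at least $\lambda_n$. First order strong laws for this distance are known for densities bounded below on smooth or polytopal domains (Penrose 1999; Penrose and Yang 2023). Gupta and Iyer (2010) give almost sure bounds for a family of radial densities. Proposition 1 assumes no regularity of $F$, and only monotonicity of $\lambda_n$. In this respect it is an analogue of the test for sample maxima due to Robbins and Siegmund (1972) and Klass (1985).

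The first two examples show that the mode of convergence matters even for very regular densities. Changing finitely many $\lambda_n$ affects nothing, so the sequences need only be defined and monotone for large $n$.

*Example 1.* Let $F$ be uniform on $[0,1]$ and $2n\lambda_n=\log n+c\log\log n$. Points within $\lambda_n$ of an endpoint contribute $O(n^{-4/3})$ to the integrals in (S) and (W). Elsewhere $e^{-np_n}=n^{-1}(\log n)^{-c}$. Hence (W) holds exactly when $c>0$, and (S) exactly when $c>2$. The constant 2 is the one familiar from maximal uniform spacings (Devroye 1982; Deheuvels 1982).

*Example 2.* Let $F$ be standard normal on $\mathbb R^d$, with the Euclidean norm. Put $\ell=\log n$ and $\lambda_n=c(2\ell)^{-1/2}\log\ell$, where $c>0$. The function $p_n$ decreases in $\|x\|$. Uniformly for $\|x\|^2=2\ell+O(\log\ell)$,

$$p_n(x)=f(x)\lambda_n^d\,e^{(1+o(1))\|x\|\lambda_n}=f(x)\,\ell^{\,c-d/2+o(1)},\qquad P(\|X_1\|\ge\|x\|)=f(x)\,\ell^{\,d/2-1+o(1)}.$$

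So $F\{np_n\le u\}=un^{-1}\ell^{\,d-1-c+o(1)}$ uniformly for $1\le u\le4\ell$. Integration against $ue^{-u}\,du$ and $e^{-u}\,du$ shows that the integrals in (S) and (W) are both $n^{-1}\ell^{\,d-1-c+o(1)}$.

Thus (S) holds for $c>d$ and fails for $c<d$, while the critical value for (W) is $d-1$. The latter agrees with Penrose (1998). The former shows that the almost sure upper bound of Gupta and Iyer (2010) is attained in the normal case.

The last example shows that isolation need not be the only obstruction when $K$ decays at the edge of its support.

*Example 3.* For $d=1$ and $K(z)=(1-|z|)_+$, there are a compactly supported density $f$ and a sequence $\lambda_n\downarrow0$ such that (S) holds and $\int f\log^\vartheta(1+f)<\infty$ for every $0<\vartheta<1$, yet (1.1) fails even in probability. The construction is in the appendix.

## 3. Positive Results

The assumptions are as follows.

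**(3.1)** $K$ is a bounded probability density which is either Hölder continuous or a nonincreasing function of $\|z\|$.

**(3.2)** For some $c_1>0$ and $\sigma\ge0$, $K(z)\ge c_1(1-\|z\|)^\sigma$ whenever $\|z\|<1$.

**(3.3)** If $\sigma>0$, then $\int f\log(1+f)<\infty$. If $\sigma=0$, then $f$ is arbitrary.

The uniform, triangular, Epanechnikov, biweight and triweight kernels satisfy (2.1), (3.1) and (3.2). So do their products, with the maximum norm. A Hölder continuous density with $K(0)>0$, whatever its support, satisfies (3.1) and (3.2) with $\sigma=0$ once the norm is rescaled.

Define

$$q_n(x)=F(B(x,\lambda_n/2)),\qquad \eta_n=\int\log\Big(1+\frac1{nq_n}\Big)\,dF .$$

**Theorem 1.** *Assume (3.1)–(3.3), and let $\lambda_n$ be positive and nonincreasing.*

*(a) Under (S), $\mathcal E_n\to0$ almost surely. Under (W), $\mathcal E_n\to0$ in probability.*

*(b) If (2.1) also holds, both implications in (a) are equivalences. When (S) fails, almost surely $\hat R^{CV}(\lambda_n)=-\infty$ for infinitely many $n$.*

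*(c) If $\sigma=0$ and (S) holds, then for some $\gamma>0$ depending only on $K$,*

$$\mathcal E_n=O(\eta_n+n^{-\gamma})=O(1/\log n)\qquad\text{a.s.}$$

*Any $\gamma<1/2$ will do if $K$ is compactly supported or nonincreasing in $\|z\|$.*

For the uniform kernel this gives a dichotomy valid for every density: almost surely $\mathcal E_n$ is either infinite infinitely often or $O(1/\log n)$. The appendix shows that the order $1/\log n$ is attained. By Example 3, the logarithm in (3.3) cannot in general be replaced by a smaller power of itself.

For the jackknife, put

$$U(\lambda)=n^{-1}\sum_i\log f_\lambda(X_i,\mathbf X),\qquad \bar U(\lambda)=n^{-2}\sum_{i,j}\log f_\lambda(X_i,\mathbf X_{(j)}),$$

$$\hat R^{Jack}_\pm=U\pm(\bar U-\hat R^{CV}).$$

The plus sign gives the criterion displayed by Marron and Taylor. The minus sign gives the version that subtracts the estimated bias from $U$.

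**Theorem 2.** *Under the assumptions of Theorem 1 and (S),*

$$\sup_{\lambda\ge\lambda_n}\big|\hat R^{Jack}_+-\hat R^{CV}\big|\to0\qquad\text{and}\qquad n\sup_{\lambda\ge\lambda_n}\big|\hat R^{Jack}_--\hat R^{CV}\big|\to0\qquad\text{a.s.}$$

*Under (W), both limits hold in probability. If (2.1) holds, (S) and (W) are also necessary for the respective conclusions.*

These results contain both theorems of Marron and Taylor. Under their assumptions one may take $\sigma=0$, and for small $\lambda_n$ the function $p_n$ is at least a constant multiple of $\lambda_n$ on the support. So (S) holds for $\lambda_n=Cn^{-1}\log n$ with $C$ large. On their narrower range, Theorem 1(c) adds a polynomial rate. For constant $\lambda_n=\lambda$, as in Wong's setting, (S) reduces to $\int dF(x)/F(B(x,\lambda))<\infty$.

For kernels of unbounded support, such as the normal, only sufficiency is claimed.

## Appendix: Proof of Theorems

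Throughout, $C$ denotes a positive constant which may change from line to line and does not depend on the sample size or on $\lambda$.

There is an integer $\kappa$ such that every ball of radius $2r$ can be partitioned into $\kappa$ Borel sets of diameter less than $r$. Such a ball therefore contains at most $\kappa$ points at mutual distances at least $r$. Moreover, for finite measures $G$ and $H$,

$$\int_{B(z,2r)}\frac{dG(y)}{G(B(y,r))}\le\kappa,\qquad \int\frac{H(B(y,r))}{G(B(y,r))}\,dG(y)\le\kappa H(\mathbb R^d). \tag{A.1}$$

Each set of the partition contributes at most 1 to the first integral, and the second bound follows from the first by Fubini's theorem. Covering arguments of this kind, here and in Lemma 2, are standard in distribution-free regression; see Devroye and Wagner (1980).

Also, for $0\le p\le1$ and $n\ge4$,

$$e^{-1-np}\,1\{p\le n^{-1/2}\}\le(1-p)^{n-1}\le e^{1-np}. \tag{A.2}$$

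### Proof of Proposition 1

*Convergent series.* The argument uses the refinement of the Borel–Cantelli lemma due to Barndorff-Nielsen (1961). Since $\lambda_{n+1}\le\lambda_n$, the event $\{N_n>0,\ N_{n+1}=0\}$ requires $X_{n+1}$ to fall within $\lambda_n$ of an observation isolated at time $n$. Its probability is at most $n\int p_n(1-p_n)^{n-1}dF$, which is summable by (S) and (A.2). So almost surely either $N_n=0$ for all large $n$, or $N_n>0$ for all large $n$.

The second alternative has probability at most $\liminf EN_n\le e\liminf\theta_n$. This is zero because $\sum\theta_n/n<\infty$.

*Divergent series.* Put $g_n=(1+np_n)e^{-np_n}$, and let $J_{in}$ indicate that $X_i$ is isolated at time $n$. For $4\le n_0\le n_1$ define

$$V=\sum_{n=n_0}^{n_1}\frac1n\sum_{i=1}^n\big(1+np_n(X_i)\big)J_{in},\qquad \mu=\sum_{n=n_0}^{n_1}\int g_n\,dF.$$

By (A.2) and the summability of $(1+\sqrt n)e^{-\sqrt n}$, $EV\ge\mu/e-C$. The key step is to show

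$$EV^2\le C(\mu+\mu^2), \tag{A.3}$$

with $C$ independent of $n_0$ and $n_1$. In the expansion of $V^2$ it suffices to consider the terms containing $J_{im}J_{jn}$ with $m\le n$.

First take $i=j$. Condition on $X_i=x$ and write $a=p_m(x)\ge b=p_n(x)$. The two isolations have joint probability $(1-a)^{m-1}(1-b)^{n-m}$. So these terms total at most

$$e\sum_{m\le n}\int n^{-1}g_m(x)g_n(x)e^{mb}\,dF(x).$$

If $mb\le1$ or $a\ge2b$, then $g_m(x)e^{mb}\le C$, and the sum over such $m\le n$ is at most $Cg_n(x)$. In the remaining case $n^{-1}g_n(x)e^{mb}\le2ae^{-(n-m)a/2}$, and the sum over such $n\ge m$ is at most $Cg_m(x)$. Hence the terms with $i=j$ contribute at most $C\mu$.

Next take $i\ne j$. Condition on $X_i=x$, $X_j=y$, and write

$$a=p_m(x),\qquad b=p_n(y),\qquad w=F\big(B(x,\lambda_m)\cap B(y,\lambda_n)\big).$$

The other observations must avoid both balls up to time $m$, and the second ball from then until time $n$. This has probability at most $e^{2-ma-nb+mw}$. If $y\in B(x,\lambda_m)$, it is also necessary that $j>m$. So these terms total at most

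$$e^2\sum_{m\le n}\iint\chi\,g_m(x)g_n(y)e^{mw}\,dF(x)\,dF(y), \tag{A.4}$$

where $\chi=(n-m)/n$ for $y\in B(x,\lambda_m)$ and $\chi=1$ otherwise.

The region $mw\le1$ contributes at most $C\mu^2$. Outside it,

$$\|x-y\|<2\lambda_m\qquad\text{and}\qquad 1/n\le1/m<w\le\min(a,b).$$

Split what remains into three regions, and note that $(1+u)e^{-u/2}\le Cu^{-1}e^{-u/4}$ for $u>0$. For fixed $(m,x)$, let $H$ be the restriction of $F$ to $B(x,\lambda_m)$. It has total mass $a$, and $w=H(B(y,\lambda_n))$.

(i) *$a\ge2b$.* Here $w\le a/2$, so

$$g_m(x)e^{mw}\le(1+ma)e^{-ma/2}\le C(b/a)e^{-mb/2}.$$

Fix $(n,y)$. By (A.1), the integral over $x\in B(y,2\lambda_m)$ is at most $Cbe^{-mb/2}$. The sum of this over $m$ is at most $C$.

(ii) *$a<2b$ and $w\le b/2$.* Here

$$g_n(y)e^{mw}\le(1+nb)e^{-nb/2}\le C(w/b)e^{-na/8}.$$

Fix $(m,x)$. By (A.1) with $G=F$, the integral over $y$ is at most $Cae^{-na/8}$. The sum of this over $n$ is at most $C$.

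(iii) *$a<2b$ and $w>b/2$.* Here $w>a/4$ and $a/2<b<2a$. With $l=n-m$,

$$g_n(y)e^{mw}\le4na\,e^{-la/2}\,e^{-m(b-w)}.$$

Fix $(m,x)$. Because of the factor $\chi$, the integral over $y\in B(x,\lambda_m)$ is at most $4la^2e^{-la/2}$.

The other values of $y$ are integrated with respect to $G=F-H$, and $b-w=G(B(y,\lambda_n))$. In this region

$$e^{-m(b-w)}\le\frac4{ma}\cdot\frac w{b-w}.$$

By (A.1), their integral is at most $C(n/m)ae^{-la/2}$. Since $1/m<a$, this is at most $C(1+la)ae^{-la/2}$. Both bounds have sum over $l\ge0$ at most $C$, as $a\le1$.

Each of the three regions thus contributes at most $C\mu$ to (A.4), which proves (A.3).

If (S) fails, let $n_1\to\infty$ in $P(V>0)\ge(EV)^2/EV^2$. This gives $P(N_n>0\text{ for some }n\ge n_0)\ge1/C$ for every $n_0$. So $N_n>0$ infinitely often with positive probability. That event is invariant under finite permutations of the observations, and the Hewitt–Savage law makes its probability 1.

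*Convergence in probability.* By (A.2), $\theta_n/e-o(1)\le EN_n\le e\theta_n$. In particular (W) is sufficient.

At most $\kappa$ isolated observations lie within $2\lambda_n$ of a given one, and pairs further apart have $w=0$. Hence $EN_n^2\le\kappa EN_n+e^2\theta_n^2$. Now $P(N_n>0)\ge(EN_n)^2/EN_n^2$ shows that (W) is necessary. ∎

### Two lemmas

Let $I_n$ be the set of $i\le n$ for which $B(X_i,\lambda_n/2)$ contains no other member of $\mathbf X$.

**Lemma 1.** *If $F$ has a density and (W) holds, then*

*(a) $\lambda_n\ge n^{-2}$ for large $n$, and $E\|X_1\|<\infty$;*

*(b) $\eta_n=O(1/\log n)$;*

*(c) $|I_n|=o(n/\log n)$ almost surely.*

*Proof.* (a) Suppose $\lambda_n<n^{-2}$ along a subsequence. Along it, $np_n\to0$ at every Lebesgue point of $f$. Then $\theta_n/n\to1$, contrary to (W).

Let $\tau(t)=P(\|X_1\|\ge t)$, which may be assumed positive for all $t$. Take $n=\lfloor1/\tau(t-\lambda_1)\rfloor$. Then $np_n(x)\le1$ for $\|x\|\ge t$, so

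$$\tau(t)\le e\theta_n/n\le2e\,\theta_n\,\tau(t-\lambda_1).$$

For large $t$ this is at most $\tau(t-\lambda_1)/2$. So $\tau$ decays at least exponentially.

(b) Let $\Gamma_n=\{np_n\ge\frac12\log n\}$. Markov's inequality gives $F(\Gamma_n^c)\le n^{-1/2}\theta_n$. For a Borel set $A$, Fubini's theorem gives

$$\int_{A\cap\Gamma_n}\frac{dF}{nq_n}\le\frac2{\log n}\int_A\frac{p_n}{q_n}\,dF=\frac2{\log n}\int\Big\{\int_{A\cap B(z,\lambda_n)}\frac{dF}{q_n}\Big\}\,dF(z). \tag{A.5}$$

The expression in braces is at most $\kappa$, by (A.1). So $\Gamma_n$ contributes at most $2\kappa/\log n$ to $\eta_n$.

For the complement, put $\psi(x)=(1+\|x\|)^{-d-1}/q_n(x)$. Partitioning $\mathbb R^d$ into cubes $Q$ of diameter $\lambda_n/4$ gives

$$\int\psi\,dF\le\sum_Q\sup_{x\in Q}(1+\|x\|)^{-d-1}\le C\lambda_n^{-d}\le Cn^{2d}.$$

Now $\log(1+1/q_n)\le(d+1)\log(1+\|x\|)+\log(e+\psi)$, and $\log^2(e+u)$ is concave for $u\ge0$. Part (a) and Jensen's inequality give $\int\log^2(1+1/q_n)\,dF=O(\log^2n)$. By the Cauchy–Schwarz inequality, $\Gamma_n^c$ contributes $O(n^{-1/4}\log n)$ to $\eta_n$.

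(c) Let $A_n=\{p_n>q_n\sqrt{\log n}\}$. Then

$$\int e^{-nq_n}dF\le F(\Gamma_n^c)+e^{-\frac12\sqrt{\log n}}+\int_{A_n\cap\Gamma_n}\frac{dF}{nq_n}.$$

With $A=A_n$, the expression in braces in (A.5) tends to zero for $F$-almost every $z$. There are two cases.

- Suppose $\lambda_n\to0$, and let $z$ be a Lebesgue point with $f(z)>0$. Then $p_n/q_n\to2^d$ uniformly on $B(z,\lambda_n)$, so this ball eventually misses $A_n$.
- Suppose $\lambda_n\downarrow\lambda_\infty>0$. Then $1/q_n\le1/F(B(\cdot,\lambda_\infty/2))$, which is $F$-integrable on bounded sets by (A.1). Also $1_{A_n}\to0$ $F$-almost everywhere, so dominated convergence applies.

Bounded convergence in (A.5), together with (A.2), now gives $E|I_n|=o(n/\log n)$.

Deleting one observation changes $|I_n|$ by at most $\kappa$, so replacing one changes it by at most $2\kappa$. The bounded differences inequality (McDiarmid 1989) gives

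$$P(|I_n|-E|I_n|>u)\le\exp\{-u^2/(2\kappa^2n)\}.$$

Take $u=n^{2/3}$ and apply the Borel–Cantelli lemma. ∎

Next put $k=K/\sup K$. Choose $c_0\in(0,1]$ so that $k\ge c_0$ on $B(0,1/2)$, and on all of $B(0,1)$ if $\sigma=0$. Define

$$k_{ij}=k\Big(\frac{X_i-X_j}\lambda\Big),\qquad S_i=\sum_{j\ne i}k_{ij},\qquad T_s=n^{-1}\sum_i\log(s+S_i),$$

$$h(x)=Ek\Big(\frac{x-X_1}\lambda\Big),\qquad L=\int\log\{(n-1)h\}\,dF .$$

For $\lambda\ge\lambda_n$, $c_0q_n\le h\le1$. So $L$ and $R(\lambda)$ are finite whenever $\eta_n$ is, and then

$$\hat R^{CV}(\lambda)-R(\lambda)=T_0-L. \tag{A.6}$$

**Lemma 2.** *Assume (3.1), (3.2) and (W). For $s=1,2$ and $\gamma$ as in Theorem 1(c),*

$$\sup_{\lambda\ge\lambda_n}|ET_s-L|\le C\eta_n,\qquad \sup_{\lambda\ge\lambda_n}|T_s-ET_s|=O(n^{-\gamma})\quad\text{a.s.}$$

*Proof. The means.* Let $\xi_1,\dots,\xi_n$ be i.i.d. in $[0,1]$ with mean $h$. With $0/0=0$,

$$nh\,E\frac1{1+\xi_2+\dots+\xi_n}\le nE\frac{\xi_1}{\xi_1+\dots+\xi_n}\le1.$$

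Apply this conditionally on $X_1$, and use Jensen's inequality for both the lower and the upper bound:

$$L\le ET_1\le ET_2\le\int\log\{2+(n-1)h\}\,dF\le L+C\eta_n.$$

*A property of the kernel.* Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter less than $1/2$, and let $v_Q=\sup_Qk$. Then

$$\sum_Qv_Q^\rho<\infty\quad\text{for some }\rho>1. \tag{A.7}$$

If $k$ is compactly supported, or integrable and nonincreasing in $\|z\|$, then $\sum v_Q<\infty$, so every $\rho>1$ works. If $k$ is Hölder with exponent $\alpha\le1$, then $k\ge v_Q/2$ on a ball of radius $v_Q^{1/\alpha}/C$ centered in the closure of $Q$. These balls have bounded overlap, so integrability of $k$ gives (A.7) with $\rho=1+d/\alpha$. Fix $0<\gamma<1/(2\rho)$.

*A fixed bandwidth.* The following inequality is due to Boucheron, Lugosi and Massart (2000). Let $Y\ge0$ be a function of $n$ independent variables, and let $Y_j$ be a function of all but the $j$th. If $0\le Y-Y_j\le1$ for each $j$ and $\sum_j(Y-Y_j)\le Y$, then

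$$P(|Y-EY|\ge u)\le2\exp\{-u^2/(2EY+2u/3)\}.$$

Set

$$Z=2n+\sum_i\log(1+S_i/s),\qquad Z_j=2n+\sum_{i\ne j}\log\{1+(S_i-k_{ij})/s\}.$$

Since $s+S_i-k_{ij}\ge(1+S_i)/2$ for $i\ne j$,

$$0\le Z-Z_j\le\log(1+S_j/s)+2\sum_{i\ne j}\frac{k_{ij}}{1+S_i}.$$

Summing over $j$ gives $\sum_j(Z-Z_j)\le Z$.

To bound a single difference, group the indices $i\ne j$ by the cube $Q$ containing $(X_i-X_j)/\lambda$. Each member of a group of size $\nu$ has $1+S_i\ge c_0\nu$. So the group contributes at most $v_Q/c_0$ to the last sum. There are fewer than $n$ groups, and Hölder's inequality with (A.7) gives $Z-Z_j\le D:=Cn^{1-1/\rho}$.

Applying the cited inequality to $Y=Z/D$ yields, for every $\lambda$,

$$P(|T_s-ET_s|\ge n^{-\gamma})\le2\exp\{-n^{1/\rho-2\gamma}/(C\log n)\}. \tag{A.8}$$

*All bandwidths.* Regard $T_s$ as a function of $t=1/\lambda$. By Lemma 1(a) it suffices to treat $0\le t\le n^2$, where the value at $t=0$ is defined as a limit and is nonrandom. The bound (A.8) stays summable after a union over any deterministic grid of polynomial size.

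If $K$ is Hölder, then

$$|T_s(t)-T_s(t')|\le C|t-t'|^\alpha\sum_i(1+\|X_i\|).$$

As $E\|X_1\|<\infty$, a grid of mesh $n^{-2/\alpha}$ leaves an error $O(1/n)$, both almost surely and in mean.

If $K$ is nonincreasing in $\|z\|$, then $T_s$ is monotone in $t$, with values in $[0,\log(n+1)]$. Its mean is continuous, because $\|X_1-X_2\|$ has no atoms. Choose $O(n\log n)$ grid points so that $ET_s$ changes by at most $1/n$ between neighbors, and use monotonicity between them.

In either case the Borel–Cantelli lemma completes the proof. ∎

### Proof of Theorem 1

Assume (W), and put

$$\Delta=T_1-T_0=n^{-1}\sum_i\log(1+1/S_i).$$

It will be shown that, with $0\cdot\infty=0$,

$$1\{N_n=0\}\sup_{\lambda\ge\lambda_n}\Delta\to0\qquad\text{a.s.} \tag{A.9}$$

For $S\ge c_0$,

$$\log(1+1/S)\le\frac C{2+S}\le C\log\frac{2+S}{1+S}.$$

So the indices with $S_i\ge c_0$ contribute at most $C(T_2-T_1)$ to $\Delta$. By Lemma 2 this is almost surely $O(\eta_n+n^{-\gamma})$, uniformly over $\lambda\ge\lambda_n$. If $\sigma=0$ and $N_n=0$ there are no other indices. Then (A.9) holds at this rate, which is $O(1/\log n)$ by Lemma 1(b).

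If $\sigma>0$, the other indices all belong to $I_n$. For $i\ne j$ put $u_{ij}=1-\|X_i-X_j\|/\lambda_n$, and consider the event

$$0<u_{ij}<n^{-4}\{1+f(X_i)\}^{-2}.$$

On this event, $f(X_i)\le n^{-2}u_{ij}^{-1/2}$. Condition on $X_j$ and integrate in polar coordinates. The probability of the event is at most

$$C\lambda_n^d\,n^{-2}\int_0^{n^{-4}}u^{-1/2}\,du\le Cn^{-4}.$$

There are fewer than $n^2$ pairs, so almost surely none of these events occurs once $n$ is large.

When also $N_n=0$, each $i$ has some $j\ne i$ with $u_{ij}\ge n^{-4}\{1+f(X_i)\}^{-2}$. By (3.2), for every $\lambda\ge\lambda_n$,

$$\log(1+1/S_i)\le C(\log n+W_i),\qquad W_i=\log\{1+f(X_i)\}.$$

For any integer $M$, the indices in $I_n$ therefore contribute to $\Delta$ at most

$$C\,\frac{|I_n|}n(\log n+M)+\frac Cn\sum_{i=1}^nW_i1\{W_i>M\}.$$

The first term tends to zero by Lemma 1(c). The second tends almost surely to $C\,E[W_11\{W_1>M\}]$, which by (3.3) tends to zero as $M\to\infty$. This proves (A.9).

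By (A.6), $\mathcal E_n\le\sup|T_1-L|+\sup\Delta$. The first supremum is almost surely $O(\eta_n+n^{-\gamma})$. Proposition 1 gives $P(N_n=0)\to1$ under (W). Under (S), which implies (W), it gives $N_n=0$ for all large $n$ almost surely. Parts (a) and (c) follow.

Under (2.1), $N_n>0$ implies $\hat R^{CV}(\lambda_n)=-\infty$ almost surely. So (b) follows from the converse statements in Proposition 1. ∎

### Proof of Theorem 2

Suppose all $S_i>0$, as is the case when $N_n=0$ and $\lambda\ge\lambda_n$. First,

$$U-\hat R^{CV}=n^{-1}\sum_i\log\{1+k(0)/S_i\}+\log(1-1/n),$$

so $|U-\hat R^{CV}|\le\Delta+1/(n-1)$.

Next let $w_{ij}=k_{ij}/\{k(0)+S_i\}$, including $j=i$. Then $\sum_jw_{ij}=1$ and

$$\frac{f_\lambda(X_i,\mathbf X_{(j)})}{f_\lambda(X_i,\mathbf X)}=\frac n{n-1}(1-w_{ij}).$$

These ratios average to 1 over $j$, so $U\ge\bar U$ by Jensen's inequality. With $\phi(w)=-\log(1-w)-w$, the inequality $\log\{n/(n-1)\}\ge1/n$ gives

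$$U-\bar U\le n^{-2}\sum_{i,j}\phi(w_{ij}).$$

Here $\phi(w_{ii})\le\log(1+1/S_i)$. For $j\ne i$ one has $w_{ij}\le1/(1+c_0)$, and hence

$$\sum_{j\ne i}\phi(w_{ij})\le C\sum_{j\ne i}w_{ij}^2\le\frac C{1+S_i}\le C\log(1+1/S_i).$$

Thus $0\le U-\bar U\le C\Delta/n$. Finally,

$$\hat R^{Jack}_--\hat R^{CV}=U-\bar U,\qquad \hat R^{Jack}_+-\hat R^{CV}=2(U-\hat R^{CV})-(U-\bar U).$$

Sufficiency now follows from (A.9) and Proposition 1. Necessity follows as in Theorem 1(b). ∎

### Sharpness of the rate

Let $F$ be uniform on $[0,1]$, let $K$ be uniform on $(-1,1)$, and take $\lambda=\lambda_n=n^{-1}\log n$. Condition (S) holds by comparison with Example 1.

Given $X_1$, the variable $S_1$ is binomial with mean $\nu=(n-1)p_n(X_1)$, which is of order $\log n$. A second order Taylor expansion gives, uniformly in $X_1$ and for $s=1,2$,

$$E\{\log(s+S_1)\mid X_1\}=\log\nu+\{s-\tfrac12+o(1)\}/\nu.$$

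Since $S(S+2)\le(S+1)^2$, one has $T_0\le2T_1-T_2$. Lemma 2 then gives

$$\hat R^{CV}(\lambda_n)-R(\lambda_n)\le-\frac{1+o(1)}{4\log n}\qquad\text{a.s.}$$

### Construction of Example 3

For $j\ge3$ put $m_j=2^{j^2}$, $r_j=3^{-j}$ and $\delta_j=\exp(-j^2m_j)$. Let $F$ consist of:

- mass $j^2/m_j$ spread uniformly over $P_j=(-\delta_j,-\delta_j/2)$, for each $j$;
- mass $1/m_j$ spread uniformly over $Q_j=(r_j-2\delta_j,\ r_j-\delta_j)$, for each $j$;
- the remaining mass, which exceeds $1/2$, spread uniformly over $(-1,0)$.

For $0<\vartheta<1$,

$$\int f\log^\vartheta(1+f)\le C+C\sum_j(j^2/m_j)(j^2m_j)^\vartheta<\infty.$$

Let $\lambda_n=r_j$, where $j\ge3$ is least with $n\le jm_j$. Then $\lambda_n\ge n^{-1/2}/C$.

On $(-1,0)$, $p_n\ge\lambda_n/2$. For $x\in Q_j$ and $n\le jm_j$, the ball $B(x,\lambda_n)$ contains $P_j$, so $p_n(x)\ge j^2/m_j$. For $x\in Q_j$ and $n>jm_j$, $p_n(x)\ge\min(1/m_j,\lambda_n)$, because $f\ge1$ on $Q_j$. Since $(1+u)e^{-u}$ decreases, the series in (S) is at most

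$$C+\sum_j\{2j^{-2}+(2+j)e^{-j}\}<\infty .$$

Now take $n=m_j$, so that $\lambda_n=r_j$. With probability tending to $1/e$, exactly one observation lies in $Q_j$ and none lies in any $Q_i$ with $i>j$. That observation is then more than $r_j-2\delta_j$ from all the others, so its leave-one-out estimate is at most $2\delta_j/r_j^2$. Every other leave-one-out estimate is at most $1/r_j$. Therefore $\hat R^{CV}(r_j)\le-j^2+O(j)$ on this event.

On the other hand, $f*K_\lambda(x)\ge F(B(x,\lambda/2))/(2\lambda)$, and the support of $F$ is bounded. By Jensen's inequality and (A.1), for $\lambda\le1$,

$$R(\lambda)\ge-\log\int\frac{dF}{f*K_\lambda}\ge-C.$$

So $\mathcal E_n$ does not tend to zero in probability. ∎
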